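\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{remark}{Remark}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{DB-LSH Revisited: A Short Proof with Radius-Free Events}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
DB-LSH, due to Tian, Zhao and Zhou, searches for approximate nearest neighbors by growing hypercubes around random projections of the query. Its main theorem states that a $c^2$-approximate neighbor is found with probability at least $1/2-1/e$, in time $O(n^{\rho^*}d\log n)$ and with index size $O(n^{1+\rho^*}\log n)$, where $\rho^*$ is at most $1/c^\alpha$ and is smaller than the exponent $\rho$ of static hashing. We give a short, self-contained proof with the same constants. Correctness follows from two events that do not involve the search radius, so no reduction to fixed-radius search is needed. Both claims about $\rho^*$ follow from the monotonicity of one function, which takes one differentiation to check. The claim $\rho^*<\rho$ was originally supported by plots and is proved here for every bucket width. As in the original theorem, time is measured by charging $O(\log n)$ for each candidate retrieved from an index.
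\end{abstract}

\begin{IEEEkeywords}
Locality Sensitive Hashing, Approximate Nearest Neighbor Search, Gaussian Projections
\end{IEEEkeywords}

\section{Introduction}
Given $n$ points in $\mathbb{R}^d$ and a query, approximate nearest neighbor (ANN) search asks for a point nearly as close to the query as the closest one. Locality-sensitive hashing (LSH) \cite{IM,GIM,DIIM} traditionally solves this problem one radius at a time, with separate hash tables for each radius. DB-LSH \cite{TZZ} stores $L$ Gaussian projections into $\mathbb{R}^K$ and uses them for all radii. Its buckets are hypercubes centered at the projected query, and they grow until an answer is found.

The analysis in \cite{TZZ} still proceeds one radius at a time. It rescales the hash family, estimates two events at a fixed radius, solves a decision problem at that radius, and then passes to the full search. The last step uses the events at whichever radius the search stops, although their probability was bounded only for a radius chosen in advance. The exponent is treated separately, using a lemma from \cite{DIIM} and two auxiliary functions, one of which is stated to be monotone without proof.

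We look instead at the factor by which a projection stretches the distance from a data point to the query. A false positive, at any radius, has stretch below one fixed threshold. A single application of Markov's inequality therefore controls the whole search. Table~\ref{tab:compare} compares the two proofs.

\begin{table}[t]
\centering
\caption{Comparison of the Two Proofs}
\label{tab:compare}
\begin{tabular}{|l|p{2.9cm}|p{2.6cm}|}
\hline
\textbf{Claim} & \textbf{Proof in \cite{TZZ}} & \textbf{This paper}\\
\hline
Correctness & Rescaling, two fixed-radius lemmas, cases on the final radius & Two radius-free events\\
\hline
$\rho^*\le 1/c^\alpha$ & A cited lemma, two auxiliary functions & One monotone function\\
\hline
$\rho^*<\rho$ & Plots, comparison of upper bounds & The same function, Jensen's inequality\\
\hline
\end{tabular}
\end{table}

This paper makes two contributions.
\begin{itemize}
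\item It proves the quality guarantee of DB-LSH directly, with no intermediate decision problem, by an argument that covers all radii at once.
\item It derives both $\rho^*\le 1/c^\alpha$ and $\rho^*<\rho$ from one elementary lemma, for every $c>1$ and every bucket width.
\end{itemize}
Together with a count of candidates, these give Theorems~1 and~2 of \cite{TZZ} in the cost model used there.

Section~\ref{sec:related} credits earlier work. Sections~\ref{sec:prelim} and~\ref{sec:method} fix the notation and recall the algorithm. Section~\ref{sec:theory} contains the analysis, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}
\subsection{Mainstream LSH Analyses}
\noindent\textbf{Static buckets.}
The choice of $K$ and $L$, and the pairing of a collision event with a Markov bound on false positives, go back to \cite{IM,GIM}. We keep both. The static Gaussian hash family is that of Datar et al.\ \cite{DIIM}.

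\noindent\textbf{Dynamic buckets.}
The query-centered collision rule comes from QALSH \cite{QALSH}, and DB-LSH applies it in $K$ coordinates at once. The later schemes DET-LSH \cite{DET} and PDET-LSH \cite{PDET} also obtain probability $1/2-1/e$ through fixed-radius events. The proof in \cite{TZZ} is the simplest earlier proof of the DB-LSH theorem known to us; we were unable to consult the journal extension \cite{TZZ2}.

\subsection{Additional Sources}
That the ratio of projected to true distance has a fixed distribution is a familiar fact, used for Euclidean range queries in \cite{SRS,DET}. Our events are in the spirit of nearest-neighbor-preserving embeddings \cite{IN}, including those into $\ell_\infty$ \cite{BG}. The closest precursor is the argument of Anagnostopoulos, Emiris and Psarros \cite[Theorem~9]{AEP}, in which the nearest neighbor is not pushed far away and only a few distant points are pulled close. We apply this point of view to the stopping rule of DB-LSH.

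The Gaussian tail estimate in Lemma~\ref{le:rho} is the classical Mills ratio bound \cite{Gordon}. The concavity used in Lemma~\ref{le:static} is that of the power curve of a likelihood-ratio test. Each is verified in one line where it is needed.

\section{Preliminaries}\label{sec:prelim}
\subsection{Problem Definitions}
Fix a set $\DD\subset\mathbb{R}^d$ of $n$ points and a query $q$. Let $o^*$ be a nearest point to $q$ in the Euclidean norm $\|\cdot\|$, and put $r^*=\|o^*-q\|$. As in \cite{TZZ}, the unit of length is such that $r^*\ge1$.

\begin{definition}[$c^2$-ANN]
A point $o\in\DD$ is a $c^2$-ANN of $q$ if $\|o-q\|\le c^2r^*$.
\end{definition}

Throughout, $c>1$, $\gamma>0$ and the integer $t\ge1$ are constants, and $n>t$. The initial bucket width is $w_0=2\gamma c^2$. We write $x=\gamma c$, so that $w_0/2=cx$.

\subsection{Locality-Sensitive Hashing}
Let $Z$ be a standard normal variable with density $f$. For $u>0$ put
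\[
F(u)=\Pr[|Z|\le u],\qquad H(u)=\ln\frac1{F(u)} .
\]
Then $F'=2f$ and $F''(u)=-uF'(u)$. Thus $F$ is strictly increasing and concave, with $F(0)=0$.

The static family \cite{DIIM} cuts a Gaussian projection into randomly shifted intervals of width $w_0$. Two points at distance $\tau$ collide with probability
\[
\int_0^{w_0}\frac1\tau F'\Big(\frac s\tau\Big)\Big(1-\frac s{w_0}\Big)ds
=\frac1{w_0}\int_0^{w_0}F\Big(\frac s\tau\Big)ds,
\]
where the equality is integration by parts. Taking $\tau=1$ and $\tau=c$, its exponent is
\begin{equation}\label{eq:static}
\rho=\frac{\ln(1/\E F(cU))}{\ln(1/\E F(U))},\qquad U\text{ uniform on }[0,2x].
\end{equation}

\subsection{Locality-Sensitive Hashing with Dynamic Bucketing}
Under the dynamic rule, two points collide when their projections differ by at most $w_0/2$. At distances $1$ and $c$ this has probability $p_1=F(cx)$ and $p_2=F(x)$, respectively. The quantities $\rho^*$ and $\alpha$ of \cite{TZZ} are
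\begin{align*}
\rho^*&=\frac{\ln(1/p_1)}{\ln(1/p_2)}=\frac{H(cx)}{H(x)},\\
\alpha&=\frac{\gamma f(\gamma)}{\int_\gamma^\infty f(s)\,ds}=\frac{\gamma F'(\gamma)}{1-F(\gamma)} .
\end{align*}

\begin{observation}\label{ob:law}
If $G$ is a $K\times d$ matrix of independent standard normal entries and $v\ne0$, then
$\Pr[\|Gv\|_\infty\le u\|v\|]=F(u)^K$.
\end{observation}
\begin{proof}
The $K$ coordinates of $Gv/\|v\|$ are independent standard normal variables.
\end{proof}

\section{The DB-LSH Method}\label{sec:method}
\subsection{Indexing Phase}
The parameters are those of \cite{TZZ}, rounded to integers:
\[
K=\lceil\log_{1/p_2}(n/t)\rceil,\qquad L=\lceil p_1^{-K}\rceil .
\]
In particular, $np_2^K\le t$ and $Lp_1^K\ge1$. Draw independent matrices $G_1,\dots,G_L$ as in Observation~\ref{ob:law}. For each $i$, store the points $G_io$, $o\in\DD$, in an index that supports window queries.

\subsection{Query Phase}
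A pair $(i,o)$ is a \emph{candidate at radius $r$} if $G_io$ lies in the hypercube of width $w_0r$ centered at $G_iq$, that is, if
\begin{equation}\label{eq:cand}
\|G_i(o-q)\|_\infty\le cxr .
\end{equation}
Algorithm~\ref{alg} merges the two query procedures of \cite{TZZ}. We call each iteration of its outer loop a \emph{round}. The candidates of a round may be taken in any order.

\begin{algorithm}[htbp]
\caption{The DB-LSH query}\label{alg}
\For{$r=1,c,c^2,\dots$}{
  $cnt\gets0$\;
  \ForEach{candidate $(i,o)$ at radius $r$}{
    $cnt\gets cnt+1$\;
    \If{$\|o-q\|\le cr$ or $cnt=2tL+1$}{\Return{$o$}\;}
  }
}
\end{algorithm}

\noindent\textbf{Cost model.}
We use the accounting in the proof of \cite[Theorem~2]{TZZ}. Each index has size $O(nK)$. A query pays for projecting $q$, for its distance computations, and $O(\log n)$ for each candidate that an index delivers. Windows and rounds that deliver nothing are not charged. This model is an assumption of the original theorem and of ours (see Remark~\ref{rem:model}). It plays no part in Theorem~\ref{th:quality} or in Lemmas~\ref{le:rho} and~\ref{le:static}.

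\section{Theoretical Analysis}\label{sec:theory}
\subsection{Quality Guarantees}
Define the \emph{stretch} of a pair $(i,o)$ by
\[
X_{i,o}=\frac{\|G_i(o-q)\|_\infty}{\|o-q\|},
\]
and consider two events, neither of which involves a radius:
\begin{itemize}
\item[]\textbf{E1:} $X_{i,o^*}\le cx$ for some $i$.
\item[]\textbf{E2:} $X_{i,o}\le x$ for at most $2tL$ pairs $(i,o)$.
\end{itemize}

\begin{theorem}\label{th:quality}
The output of Algorithm~\ref{alg} is a $c^2$-ANN of $q$ with probability at least $1/2-1/e$.
\end{theorem}
\begin{proof}
By Observation~\ref{ob:law}, \textbf{E1} fails with probability $(1-p_1^K)^L\le1/e$. The expected number of pairs of stretch at most $x$ is $nLp_2^K\le tL$, so \textbf{E2} fails with probability at most $1/2$ by Markov's inequality. Suppose that both events hold.

Let $R<cr^*$ be the first of the radii $1,c,c^2,\dots$ that is at least $r^*$. By \textbf{E1}, some $(i,o^*)$ is a candidate at radius $R$, and it passes the distance test. So the search stops at some radius $r\le R$.

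By \eqref{eq:cand}, a candidate at radius $r$ with $\|o-q\|>cr$ has stretch at most $x$. By \textbf{E2}, the last round cannot contain $2tL+1$ such candidates. Its output is therefore within distance $cr\le cR<c^2r^*$ of $q$.
\end{proof}

\subsection{The Bound of $\rho^*$}
\begin{lemma}\label{le:rho}
The ratio $H(cu)/H(u)$ is nonincreasing in $u>0$, and $\rho^*\le1/c^\alpha$.
\end{lemma}
\begin{proof}
Put $\eta(u)=-uH'/H=uF'/(FH)$, so that
\begin{equation}\label{eq:ratio}
\frac{H(cu)}{H(u)}=\exp\Big(-\int_1^c\eta(su)\,\frac{ds}{s}\Big).
\end{equation}
Since $\ln z\le z-1$, we have $FH\le1-F$. Also $1-F(u)\le\int_u^\infty\frac su F'(s)\,ds=F'(u)/u$. Hence
\begin{equation}\label{eq:eta}
\eta(u)\ge\frac{uF'(u)}{1-F(u)}\ge u^2 .
\end{equation}
Differentiating $\ln\eta=\ln u+\ln F'-\ln F-\ln H$ gives
\[
\frac{u\eta'}{\eta}=\Big(1-\frac{uF'}{F}\Big)+\big(\eta-u^2\big).
\]
The first bracket is nonnegative because $F$ is concave and $F(0)=0$, and the second by \eqref{eq:eta}. So $\eta$ is nondecreasing, and \eqref{eq:ratio} gives the first claim. For $s\ge1$ we have $sx\ge\gamma$, so $\eta(sx)\ge\eta(\gamma)\ge\alpha$ by \eqref{eq:eta}. Taking $u=x$ in \eqref{eq:ratio} gives the second claim.
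\end{proof}

For $w_0=4c^2$, that is $\gamma=2$, this is the bound with $\alpha\approx4.746$ highlighted in \cite{TZZ}. The comparison with static buckets follows from the same lemma.

\begin{lemma}\label{le:static}
For all $c>1$ and $\gamma>0$, we have $\rho^*<\rho$.
\end{lemma}
\begin{proof}
With $U$ as in \eqref{eq:static}, define $y>0$ by $F(y)=\E F(U)$. Since $F$ is concave and $\E U=x$, Jensen's inequality gives $y\le x$. Next, $F(cu)$ is a strictly concave function of $F(u)$, because its slope $cF'(cu)/F'(u)=ce^{-(c^2-1)u^2/2}$ is strictly decreasing. Jensen's inequality now gives $\E F(cU)<F(cy)$. By \eqref{eq:static} and Lemma~\ref{le:rho},
\[
\rho>\frac{H(cy)}{H(y)}\ge\frac{H(cx)}{H(x)}=\rho^*.\qedhere
\]
\end{proof}

\subsection{Complexity Analysis}
\begin{theorem}[Main theorem of \cite{TZZ}]\label{th:main}
Let $c>1$, $\gamma>0$ and $w_0=2\gamma c^2$. DB-LSH finds a $c^2$-ANN with probability at least $1/2-1/e$. In the cost model of Section~\ref{sec:method}, its query time is $O(n^{\rho^*}d\log n)$ and its index size is $O(n^{1+\rho^*}\log n)$. The exponent satisfies $\rho^*\le1/c^\alpha$ and $\rho^*<\rho$.
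\end{theorem}
\begin{proof}
Only the costs remain. We have $K=O(\log n)$, and $L=O(n^{\rho^*})$ because $p_1^{-K}=(p_2^{-K})^{\rho^*}\le(n/(tp_2))^{\rho^*}$. The indexes have total size $O(nKL)$, and projecting $q$ takes time $O(KLd)$.

The windows are nested, so each candidate needs to be retrieved only once. Let each round begin with the candidates already retrieved, nearest first. There are at most $2tL$ of them, as the previous round did not stop, so it suffices to test the nearest one and add their number to $cnt$. The counter then includes every retrieval so far, and the whole search makes at most $2tL+1$ retrievals. Each costs $O(\log n+d)$, so the total time is $O(Ld\log n)$.
\end{proof}

This completes the proof. The two remarks below concern the accounting and are not used above.

\begin{remark}
If each round retrieves its candidates afresh, as the pseudocode of \cite{TZZ} does when read literally, the same time bound holds in expectation. By \eqref{eq:cand}, a pair that fails the distance test in $j+1$ rounds has stretch at most $xc^{-j}$. Since $F(u)\le u$, the expected number of failed tests is at most
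\[
nL\sum_{j\ge0}F(xc^{-j})^K\le nLp_2^{K-1}\sum_{j\ge0}xc^{-j}=O(L).
\]
Every retrieval except possibly the last is a failed test.
\end{remark}

\begin{remark}\label{rem:model}
Neither \cite{TZZ} nor this paper proves that an R$^*$-tree meets the cost model in the worst case, and no efficiently constructible index should be expected to. By \eqref{eq:eta}, $\alpha\ge\gamma^2$, so $\rho^*\to0$ as $\gamma\to\infty$ for every fixed $c>1$. On the other hand, under the Strong Exponential Time Hypothesis, for all $a,\delta>0$ there is an $\varepsilon>0$ such that Euclidean $(1+\varepsilon)$-ANN queries cannot be answered in time $O(n^{1-\delta})$ after $O(n^a)$ preprocessing \cite[Corollary~1.3]{Rub}. What holds without any assumption on the index is that a query uses $KL$ projections and at most $2tL+1$ retrievals and distance computations. If empty windows are also to be charged, there are at most $L(2+\log_cr^*)$ windows whenever \textbf{E1} holds.
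\end{remark}

\section{Conclusion}\label{sec:conclusion}
The DB-LSH theorem rests on two facts. A false positive has small stretch whatever the radius, which gives correctness in one step. The function $\eta$ is nondecreasing, which gives both $\rho^*\le1/c^\alpha$ and $\rho^*<\rho$. It remains to identify the datasets on which a concrete index delivers candidates as quickly as the cost model assumes.

\end{document}
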